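# SCHATTEN CLASS THRESHOLDS FOR SARD'S THEOREM AND EXACT PENALIZATION OF QUADRATIC EQUALITY CONSTRAINTS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a system of $m\ge3$ quadratic equality constraints in a Hilbert space is regular for almost every right-hand side. For three constraints we prove that it suffices for the Hessians to lie in the Schatten class $S_3$. For any $m\ge 3$ we prove that the class $S_{m/(m-2)}$ suffices if the Hessians commute. Both exponents are optimal. For $m\ge4$ noncommuting Hessians we place the optimal exponent between $m/(m-1)$ and $m/(m-2)$. Under each of the sufficient conditions and for almost every feasible right-hand side, an error bound holds on bounded sets, and the $\ell_1$ penalty function is exact for every coercive DC (Difference-of-Convex) objective whose components are Lipschitz on bounded sets.

2020 *Mathematics Subject Classification.* 90C48, 90C26, 58K05, 47B10.

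*Key words and phrases.* DC optimization, exact penalty function, error bound, Sard's theorem, quadratic map, Schatten class.

## 1. Introduction

Exact penalty functions are a standard way of extending the DC algorithm (DCA) [7] to constrained problems. Dolgopolik [3] developed such a method for problems with finitely many DC equality and inequality constraints in a Banach space. Two parts of his theory depend on regularity of the constraints. The optimality conditions [3, Thm. 2.2] assume an error bound. The convergence theorem [3, Thm. 4.5] yields generalised critical points, which may be infeasible. It is therefore important to know whether regularity is typical.

For smooth constraints in finite dimensions, Sard's theorem [10] gives regularity for almost every right-hand side. For inequality constraints, Clarke [1] obtained calmness almost everywhere from the monotonicity of the optimal value. Neither argument applies to equality constraints in infinite dimensions. A map into $\mathbb R^m$ is then never Fredholm, so Smale's theorem [11] is unavailable, and Kupka [6] found a cubic polynomial on $\ell^2$ whose critical values fill an interval.

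The closest earlier results are due to Yomdin (see [14]) and to Lerario, Rizzi and Tiberio [8]. They prove the Sard property for maps that finite dimensional polynomials of bounded degree approximate at a sufficiently fast *exponential* rate. The counterexamples in [8] have degree at least three. The quadratic case is left open in [8, Remark 3], where the Sard property is expected for all quadratic maps with weakly continuous differential.

The goal of this paper is to find how much compactness quadratic constraints, the basic class of DC equality constraints, really need. It turns out that a slow power decay of the singular values of the Hessians suffices, and that the power depends on the number $m$ of constraints. We find the optimal Schatten exponent $m/(m-2)$, endpoint included, for $m=3$ and for all $m\ge3$ in the commuting case. Above this exponent the Sard property fails, so the expectation in [8] needs an additional assumption. For $m\ge4$ noncommuting Hessians we prove only that the exponent $m/(m-1)$ suffices, and we do not know the optimal one.

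Section 2 states the main results and derives their consequences for exact penalties. Three constraints are treated in Section 3 and an arbitrary number in Section 4. Section 5 contains examples, including the one that proves optimality.

## 2. Regular values and exact penalization

Let $X$ be a real Hilbert space and define $Q\colon X\to\mathbb R^m$ by
$$Q_j(x)=\langle A_jx,x\rangle+2\langle a_j,x\rangle,\qquad j=1,\dots,m,$$
where $a_j\in X$ and the operators $A_j$, which we call the Hessians, are compact and self-adjoint. Consider the problem
$$\text{minimize}\quad f_0(x)=g_0(x)-h_0(x)\quad\text{subject to}\quad Q(x)=b,\tag{$\mathcal P_b$}$$
where $g_0,h_0$ are convex and Lipschitz on bounded sets. Splitting $A_j$ into positive and negative parts writes each constraint as a difference of smooth convex functions. Denote the feasible set by $\Omega_b$, and for $\tau\in(0,\infty)^m$ put
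$$\Psi_\tau(x)=f_0(x)+\sum_{j=1}^m\tau^{(j)}|Q_j(x)-b_j|.$$
In this setting $x$ is a *generalised critical point* for $\tau$ in the sense of [3, Def. 4.1] exactly when, for some $\xi\in\mathbb R^m$,
$$0\in\partial g_0(x)-\partial h_0(x)+Q'(x)^*\xi,\qquad \xi_j\in\tau^{(j)}\operatorname{Sign}(Q_j(x)-b_j),\tag{2.1}$$
where $\operatorname{Sign}0=[-1,1]$.

We write $S_p$ for the class of operators with $p$-summable singular values, $\|\cdot\|_1$ for the trace norm, $|\cdot|$ for the Euclidean norm and $\operatorname{mes}$ for Lebesgue measure.

**Definition 2.1.** A pair $(x,\lambda)\in X\times(\mathbb R^m\setminus\{0\})$ is *abnormal* if $\sum_j\lambda_j(A_jx+a_j)=0$. In this case $Q(x)$ is a *critical value* of $Q$.

If $(x,\lambda)$ and $(x',\lambda')$ are abnormal and $u=x'-x$, then
$$\lambda\cdot\big(Q(x')-Q(x)\big)=\sum_j\lambda_j\langle A_ju,u\rangle=\sum_j(\lambda_j-\lambda'_j)\langle A_jx'+a_j,u\rangle.\tag{2.2}$$
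The first equality holds for every $x'\in X$.

**Theorem 2.2.** *Let $m\ge3$. The critical values of $Q$ form a null set in each of the following cases:*

1. *$m=3$ and all $A_j$ belong to $S_3$;*
2. *the $A_j$ commute and belong to $S_{m/(m-2)}$;*
3. *all $A_j$ belong to $S_{m/(m-1)}$.*

**Theorem 2.3.** *Let $m\ge3$ and $p>m/(m-2)$. There is a quadratic map $Q\colon\ell^2\to\mathbb R^m$ with diagonal Hessians in $S_p$ whose critical values contain an open box. For every $b$ in this box, there is a point of $\Omega_b$ near which no estimate $\operatorname{dist}(x,\Omega_b)\le C|Q(x)-b|$ holds.*

The proofs occupy Sections 3–5. We first record what Theorem 2.2 means for $(\mathcal P_b)$. The passage from error bounds to exactness is standard (see [2]).

**Corollary 2.4.** *In each case of Theorem 2.2 there is a null set, depending only on $Q$, such that for every $b$ outside it with $\Omega_b\ne\emptyset$ the following hold:*

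1. *for each $R$ there is $C$ such that $\operatorname{dist}(x,\Omega_b)\le C|Q(x)-b|$ for $\|x\|\le R$;*
2. *if $f_0$ is coercive and $c\in\mathbb R$, then for all $\tau$ with sufficiently large components, $\inf_X\Psi_\tau=\inf_{\Omega_b}f_0$ and every generalised critical point $x$ for $\tau$ with $\Psi_\tau(x)\le c$ is feasible.*

*Proof.* Let $b$ not be a critical value, and fix $R$. There is $\delta>0$ such that
$$\|Q'(x)^*\lambda\|\ge\delta|\lambda|\quad\text{if }\|x\|\le R+1\text{ and }|Q(x)-b|\le\delta.\tag{2.3}$$
Otherwise, passing to a weak limit and using the compactness of the $A_j$, we would get an abnormal pair with value $b$.

Let $\|x_0\|\le R$ and $|Q(x_0)-b|\le\delta$. Start the equation $\dot x=Q'(x)^\dagger(b-Q(x_0))$ at $x_0$, where $\dagger$ denotes the minimal norm right inverse. The residual decreases linearly in time, and by (2.3) the speed is at most $|Q(x_0)-b|/\delta\le1$. So the solution reaches $\Omega_b$ at time $1$. This proves (1) for small residuals. For the others it holds because $\operatorname{dist}(\cdot,\Omega_b)$ is bounded on the ball.

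For (2), let $v=\inf_{\Omega_b}f_0$ and take $R$ such that $f_0>\max\{c,v\}$ outside the ball of radius $R$. By (1) and the Lipschitz continuity of $f_0$, we have $f_0(x)\ge v-C|Q(x)-b|$ on this ball. Hence $\Psi_\tau\ge v$ for large $\tau$. If $\Psi_\tau(x)\le c$ and $\tau$ is large, then (2.3) applies to $x$, so the vector $\xi$ in (2.1) is bounded independently of $\tau$. If $x$ were infeasible, we would have $|\xi|\ge\min_j\tau^{(j)}$, which is impossible for large $\tau$. □

**Remark 2.5.** For such $b$, the constraint qualification of [3, Thm. 2.2] holds at every feasible point. Under the assumptions of [3, Thm. 4.5] and of statement (2), applied to the limiting penalty vector $\tau_*$, every limit point of the exact multidimensional penalty DCA in $\{\Psi_{\tau_*}\le c\}$ is feasible and critical.

## 3. The case of three constraints

Let $m=3$ and $A_j\in S_3$. We shall cover the plane of multipliers by discs, each of which produces critical values in a box of size about $\mu\times\mu\times\varepsilon$. The number $\mu$ varies from disc to disc and is controlled on average.

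After scaling $\lambda$, permuting the constraints and taking a countable union, it suffices to consider pairs with $\lambda=(t,1)$, $t\in[-1,1]^2$, and $\|x\|\le R$. Let $\Gamma$ be the set of the corresponding $(t,x)$. It is compact when the ball carries the weak topology, and $Q$ is continuous on it. In this section $C$ denotes constants depending only on $Q$ and $R$.

Put $Z=\mathbb R\oplus X$ and define $B_j\colon Z\to X$ by $B_j(z_0,x)=A_jx+z_0a_j$. On $H=Z\oplus X$ consider the self-adjoint operators
$$D_j=\begin{pmatrix}0&B_j^*\\B_j&0\end{pmatrix}\in S_3,\qquad D(t)=t_1D_1+t_2D_2+D_3.$$
Define $A(t)$, $a(t)$, $B(t)$ in the same way. We regard $Z$ and $X$ as the two summands of $H$. Thus $D(t)z=0$ if $(t,x)\in\Gamma$ and $z=(1,x)\in Z$.

For $t\in\mathbb R^2$ and $E,\varepsilon>0$ set
$$W_E(t)=E\big(D(t)^2+E^2\big)^{-1/2},\qquad\sigma_E(t)=\max_{j=1,2}\|W_E(t)D_jW_E(t)\|,$$
$$\mu_\varepsilon(t)=\max\Big\{\varepsilon^{1/3},\ \sup_{k=0,1,\dots}2^{-k/3}\sigma_{2^k\varepsilon}(t)\Big\}.$$
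The function $\sigma_E(t)$ is bounded, continuous in $t$ and nondecreasing in $E$. Note that $\mu_{2^k\varepsilon}\le2^{k/3}\mu_\varepsilon$.

The first lemma plays a role similar to that of Wegner's estimate [12] for random operators.

**Lemma 3.1.** *There is a bounded function $\omega$ with $\omega(\theta)\to0$ as $\theta\to0$ such that, for all $\varepsilon,\theta>0$,*
$$\int_{[-2,2]^2}\min\{\mu_\varepsilon(t),\theta\}^4\,dt\le\varepsilon\big(16\varepsilon^{1/3}+\omega(\theta)\big).$$

*Proof.* Let $s_n$ be the larger of the $n$th singular values of $D_1$ and $D_2$. Put $\bar s_n=(s_1+\dots+s_n)/n$ and $n(\sigma)=\#\{n:\bar s_n\ge\sigma/2\}$. By Hardy's inequality,
$$\int_0^\infty\sigma^2n(\sigma)\,d\sigma=\frac83\sum_n\bar s_n^{\,3}<\infty.$$

Fix $E,\sigma>0$ and $t_2$, and put $\ell=4E/\sigma$. Take $N$ values of $t_1$, at mutual distances at least $2\ell$, at which $\|W_ED_1W_E\|>\sigma$. For each of them there is a vector $v=W_Ew$, with $\|w\|=1$, such that
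$$\|v\|\le1,\qquad\|D(t)v\|\le E,\qquad|\langle D_1v,v\rangle|>\sigma.$$
Let $V$ be the span of these $N$ vectors, and let $M(t_1)$ and $M_1$ be the compressions of $D(t)$ and $D_1$ to $V$. The function $F(t_1)=\|M(t_1)\|_1$ is convex, with Lipschitz constant at most $\|M_1\|_1\le N\bar s_N$.

At one of the chosen points write $M=M(t_1)$, $u=v/\|v\|$ and $M'=(I-uu^*)M(I-uu^*)$. Then $\|M-M'\|_1\le2\|Mu\|$. The operator $S=\operatorname{sgn}M'$ annihilates $u$, so $\|S\pm uu^*\|\le1$ and $\operatorname{tr}(MS)=\|M'\|_1$. Testing $M\pm\ell M_1$ against $S\pm\operatorname{sgn}(\langle M_1u,u\rangle)\,uu^*$ gives
$$F(t_1+\ell)+F(t_1-\ell)-2F(t_1)\ge2\ell|\langle M_1u,u\rangle|-4\|Mu\|\ge\frac{2\ell\sigma-4E}{\|v\|}\ge\ell\sigma.$$
Thus the slope of $F$ grows by at least $\sigma$ across each of $N$ disjoint intervals. It follows that $N\sigma\le2N\bar s_N$, that is, $N\le n(\sigma)$.

Taking a maximal family of such points, we see that $\{t_1:\|W_ED_1W_E\|>\sigma\}$ has measure at most $4\ell n(\sigma)$. The same holds with the indices interchanged. By Fubini's theorem the set $\{t\in[-2,2]^2:\sigma_E(t)>\sigma\}$ has measure at most $CEn(\sigma)/\sigma$. Hence
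$$\int_{[-2,2]^2}\min\{\sigma_E,\theta\}^4\,dt\le E\,\omega_0(\theta),\qquad\omega_0(\theta)=C\int_0^\theta\sigma^2n(\sigma)\,d\sigma.$$
Finally,
$$\min\{\mu_\varepsilon,\theta\}^4\le\varepsilon^{4/3}+\sum_{k\ge0}2^{-4k/3}\min\{\sigma_{2^k\varepsilon},2^{k/3}\theta\}^4.$$
So the lemma holds with $\omega(\theta)=\sum_{k\ge0}2^{-k/3}\omega_0(2^{k/3}\theta)$, which tends to zero by dominated convergence. □

For given $t$, put $\Lambda_\varepsilon=(D(t)^2+\varepsilon^2)^{1/2}$ and $\|v\|_\varepsilon^2=\langle\Lambda_\varepsilon v,v\rangle$.

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that*
$$|\langle D_jv,w\rangle|\le C_0\frac{\mu_\varepsilon(t)}{\varepsilon}\|v\|_\varepsilon\|w\|_\varepsilon,\qquad v,w\in H,\quad j=1,2,\tag{3.1}$$
*and the function $\varepsilon/\mu_\varepsilon$ is $3C_0^2$-Lipschitz on $\mathbb R^2$.*

*Proof.* Let $P_k$, $k\ge0$, be the spectral projection of $\Lambda_\varepsilon$ for $[2^k\varepsilon,2^{k+1}\varepsilon)$. If $k\le l$ and $E=2^l\varepsilon$, then $W_E^{-1}$ has norm at most $\sqrt5$ on the ranges of $P_k$ and $P_l$. Therefore
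$$\|P_kD_jP_l\|\le5\sigma_E\le5\cdot2^{l/3}\mu_\varepsilon.$$
Also $\|P_kv\|\le(2^k\varepsilon)^{-1/2}\|v\|_\varepsilon$. Summation gives (3.1) with $C_0=10\sum_{k\le l}2^{-k/2-l/6}$.

In the complexification of $H$ let $G=(D(t)-iE)^{-1}$. It is the product of $\Lambda_E^{-1}$ and a unitary operator commuting with $\Lambda_E$. Hence $\sigma_E=\max_jE^2\|GD_jG\|$. For $j,l\in\{1,2\}$,
$$\partial_{t_l}(GD_jG)=-GD_lGD_jG-GD_jGD_lG.$$
By (3.1), $\|\Lambda_E^{-1/2}D_j\Lambda_E^{-1/2}\|\le C_0\mu_E/E$, while $\|\Lambda_E^{-1/2}\|\le E^{-1/2}$. For $E=2^k\varepsilon$ this gives
$$E^2\|\partial_{t_l}(GD_jG)\|\le2C_0^2\frac{\mu_E^2}{E}\le2C_0^2\frac{\mu_\varepsilon^2}{\varepsilon}.$$
Consequently, on any disc $\mu_\varepsilon$ is Lipschitz with constant $3C_0^2(\sup\mu_\varepsilon)^2/\varepsilon$, the supremum being taken over that disc. Shrinking the disc shows that the local Lipschitz constant of $\varepsilon/\mu_\varepsilon$ is everywhere at most $3C_0^2$. □

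From now on let $\varepsilon\le1$ and $r_\varepsilon(t)=\varepsilon/(6C_0^2\mu_\varepsilon(t))$, so that $r_\varepsilon(t)\le1$. For $|h|\le r_\varepsilon(t)$ and $D_h=h_1D_1+h_2D_2$, Lemma 3.2 gives
$$\mu_\varepsilon(t+h)\ge\tfrac12\mu_\varepsilon(t),\qquad|\langle D_hv,w\rangle|\le\tfrac12\|v\|_\varepsilon\|w\|_\varepsilon.\tag{3.2}$$

**Lemma 3.3.** *Let $(t,x)\in\Gamma$. All values $Q(x')$ with $(t',x')\in\Gamma$ and $|t'-t|\le r_\varepsilon(t)$ lie in one parallelepiped of volume at most $C\varepsilon\mu_\varepsilon(t)^2$.*

*Proof.* Put $h=t'-t$, $z=(1,x)\in Z$, $z'=(1,x')\in Z$ and $u=x'-x\in X$. Write $D,B,A$ for the operators at $t$. Since $Dz'=-D_hz'$ and $\Lambda_\varepsilon\le|D|+\varepsilon$, (3.2) yields
$$\|z'\|_\varepsilon^2\le\varepsilon\|z'\|^2-\langle D_hz',(\operatorname{sgn}D)z'\rangle\le\varepsilon\|z'\|^2+\tfrac12\|z'\|_\varepsilon^2.$$
Thus $\|z'\|_\varepsilon^2\le C\varepsilon$, and the same holds for $z$.

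Next we estimate $u$. Since $a(t)=-Ax$,
$$BB^*=A^2+a(t)a(t)^*\le(1+R^2)A^2.$$
On the summand $X$ we have $\Lambda_\varepsilon=(BB^*+\varepsilon^2)^{1/2}$. The square root is operator monotone, so $\|v\|_\varepsilon\le C[v]$ for $v\in X$, where $[v]^2=\langle(|A|+\varepsilon)v,v\rangle$. As $Au=Bz'=-D_hz'$,
$$[u]^2=\varepsilon\|u\|^2-\langle D_hz',(\operatorname{sgn}A)u\rangle\le C\varepsilon+C\sqrt\varepsilon\,[u].$$
Hence $\|u\|_\varepsilon^2\le C\varepsilon$. Now (3.1), (3.2) and (2.2) give
$$|Q_j(x')-Q_j(x)|=|\langle D_j(z+z'),u\rangle|\le C\mu_\varepsilon(t),\qquad j=1,2,$$
$$|(t,1)\cdot(Q(x')-Q(x))|=|\langle D_hz',u\rangle|\le C\varepsilon.$$
These three inequalities define the required parallelepiped. □

*Proof of Theorem 2.2(1).* Let $\sigma_0=\inf_{E>0}\sigma_E$. This function is upper semicontinuous. We split $\Gamma$ according to whether $\sigma_0(t)$ vanishes.

1\. Fix $\theta>0$ and consider those $t$ in the projection of $\Gamma$ for which $\mu_\varepsilon(t)\le\theta$. By Vitali's covering lemma, they are covered by discs with centres $t^i$ among them and radii $r_\varepsilon(t^i)$, such that the concentric discs of one fifth the radius are disjoint. Let $U_\varepsilon$ be the union of the corresponding parallelepipeds from Lemma 3.3. By (3.2) and Lemma 3.1,
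$$\operatorname{mes}U_\varepsilon\le\frac C\varepsilon\sum_i\mu_\varepsilon(t^i)^4r_\varepsilon(t^i)^2\le\frac C\varepsilon\int_{[-2,2]^2}\min\{\mu_\varepsilon,\theta\}^4\,dt\le C\big(\varepsilon^{1/3}+\omega(\theta)\big).$$
If $(t,x)\in\Gamma$ and $\sigma_0(t)=0$, then $\mu_\varepsilon(t)\to0$ as $\varepsilon\to0$, so $Q(x)\in U_{1/n}$ for all large $n$. By Fatou's lemma these values have outer measure at most $C\omega(\theta)$. Since $\theta$ is arbitrary, they form a null set.

2\. It remains to treat, for each $\theta>0$, the compact set $T=\{t\in[-1,1]^2:\sigma_0(t)\ge\theta\}$. On $T$ we have $\theta\le\mu_\varepsilon\le C$. By (3.2), $\mu_\varepsilon\ge\theta/2$ on the $\varepsilon/C$-neighbourhood of $T$. By Lemma 3.1 this neighbourhood has area $O(\varepsilon)$. Hence $T$ is covered by $O(1/\varepsilon)$ discs of radius $O(\varepsilon)$, and its Hausdorff measure $\mathcal H^1(T)$ is finite.

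Fix $y_1,y_2$, and let $\Gamma'$ consist of the $(t,x)\in\Gamma$ with $t\in T$, $Q_1(x)=y_1$ and $Q_2(x)=y_2$. For two points of $\Gamma'$, identity (2.2) reads
$$Q_3(x')-Q_3(x)=\sum_{j=1,2}(t_j-t'_j)\langle(1,x'),B_j^*(x'-x)\rangle.\tag{3.3}$$
In particular, on $\Gamma'$ the value $Q_3(x)$ is a function $q(t)$ of $t$ alone.

Let $\eta>0$. Since the $B_j^*$ are compact, the ball $\|x\|\le R$ is covered by finitely many weakly closed sets
$$X_k=\{x:\|B_j^*(x-x_k)\|\le\eta,\ j=1,2\}.$$
By (3.3), $q$ is $C\eta$-Lipschitz on each compact set $T_k=\{t:(t,x)\in\Gamma'\text{ for some }x\in X_k\}$. Replacing the $T_k$ by disjoint Borel subsets with the same union, we see that the range of $q$ has measure at most $C\eta\,\mathcal H^1(T)$. So this range is null.

Thus the compact set $\{Q(x):(t,x)\in\Gamma,\ t\in T\}$ meets every line parallel to the third axis in a null set. Fubini's theorem completes the proof. □

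## 4. The case of an arbitrary number of constraints

We now associate with $Q$ a convex body on which almost abnormal pairs give segments close to the boundary. We then use the covering by Macbeath regions due to Ewald, Larman and Rogers [4], whose theorem was applied to DC functions in [9].

**Lemma 4.1.** *Let $\dim X<\infty$, $m\ge1$, $\|A_j\|_1+2\|a_j\|\le\rho$ for all $j$, and $0<\varepsilon\le\rho/8$. Let $\mathcal S$ be a set of pairs $(x,\lambda)$ with $\|x\|\le R$, $|\lambda|=1$ and $\|\sum_j\lambda_j(A_jx+a_j)\|\le\varepsilon$. Then there are a finite partition $\mathcal S=\bigcup_i\mathcal S_i$ and compact sets $Y_i\subset\mathbb R^m$ such that*

1. *$\sum_i\operatorname{mes}Y_i\le C\varepsilon\rho^{m-1}$;*
2. *$|\lambda-\lambda'|\le C\sqrt{\varepsilon/\rho}$ for any two pairs in the same $\mathcal S_i$;*
3. *$Q(x)+w\in Y_i$ whenever $(x,\lambda)\in\mathcal S_i$, $|w|^2\le\varepsilon\rho$ and $|\lambda\cdot w|\le\varepsilon$.*

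*The constant $C$ depends only on $m$ and $R$.*

*Proof.* Dividing $Q$ by $\rho$, we may assume $\rho=1$. On $\mathbb R\oplus X$ put
$$\hat A_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\hat A_j=\begin{pmatrix}0&a_j^*\\a_j&A_j\end{pmatrix},\qquad\pi(P)=\big(\operatorname{tr}\hat A_jP\big)_{j=0}^m.$$
Let $K_0=\{\pi(P):0\le P\le I\}\subset[-1,1]^{m+1}$, and let $K$ be the sum of $K_0$ and the closed unit ball. Denote the support function of $K$ by $h_K$. For $c\in K$ let $M(c)=\{v:c\pm v\in K\}$.

*The region attached to a pair.* For $(x,\lambda)\in\mathcal S$ put
$$y=Q(x),\quad z=(1,x),\quad u=\frac z{\|z\|},\quad\nu=(-\lambda\cdot y,\lambda),\quad n=\frac\nu{|\nu|},\quad\hat A=\sum_{j=0}^m\nu_j\hat A_j.$$
Then $1\le|\nu|\le C$ and $\langle\hat Az,z\rangle=0$. The $X$-component of $\hat Az$ has norm at most $\varepsilon$, so the last identity gives $\|\hat Au\|\le\varepsilon$. Thus $\hat A'=(I-uu^*)\hat A(I-uu^*)$ satisfies $\|\hat A-\hat A'\|_1\le2\varepsilon$.

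Let $P$ be the projection onto the positive spectral subspace of $\hat A'$. Then $Pu=0$ and
$$\nu\cdot\pi(P)=\operatorname{tr}\hat A'P=\max_{0\le P'\le I}\operatorname{tr}\hat A'P'\ge\max_{q\in K_0}\nu\cdot q-2\varepsilon.$$
Moreover, $\pi(P+\alpha uu^*)=\pi(P)+\alpha(1,y)/\|z\|^2$ belongs to $K_0$ for $0\le\alpha\le1$, and $\nu\cdot(1,y)=0$. Define
$$c=\pi\big(P+\tfrac12uu^*\big)+(1-2\varepsilon)n.$$
The set $M(c)$ contains the ball of radius $2\varepsilon$, and $n\cdot c\ge h_K(n)-4\varepsilon$. By central symmetry,
$$c+M(c)\subset\{q\in K:n\cdot q\ge h_K(n)-8\varepsilon\}.\tag{4.1}$$

Let $\alpha_0=1/(2+2R^2)$, so that $\alpha_0\|z\|^2\le1/2$. For $w$ as in (3),
$$|(1-2\varepsilon)n\pm\alpha_0(0,w)|^2\le1-2\varepsilon+\varepsilon+\varepsilon/4\le1.$$
Consequently,
$$\alpha_0(1,y+w)\in M(c).\tag{4.2}$$

*The covering.* Among the points $c$ so obtained, choose a maximal family $c_i$ for which the sets $c_i+\frac12M(c_i)$ are disjoint. It is finite, because each of these sets contains a ball of radius $\varepsilon$. Assign each pair to an index $i$ such that $c+\frac12M(c)$ and $c_i+\frac12M(c_i)$ have a common point $q$. This defines the sets $\mathcal S_i$.

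We claim that then $M(c)\subset3M(c_i)$. Write $q=c+v/2=c_i+v_i/2$ with $v\in M(c)$ and $v_i\in M(c_i)$. For $e\in M(c)$,
$$c_i\pm\tfrac13e=\tfrac13\big((c+v)+(c\pm e)+(c_i-v_i)\big)\in K,$$
which proves the claim. By (4.2), statement (3) holds with $Y_i=\{y:\alpha_0(1,y)\in3M(c_i)\}$.

The set $3M(c_i)$ contains the cone with vertex $0$ and base $\alpha_0(\{1\}\times Y_i)$. Hence $\operatorname{mes}Y_i\le C\operatorname{mes}\frac12M(c_i)$. By (4.1) and $h_K(n)\ge1$, the disjoint sets $c_i+\frac12M(c_i)$ lie in $K\setminus\operatorname{int}((1-8\varepsilon)K)$, which has volume at most $C\varepsilon$. This proves (1).

Finally, write $q=q_0+e$ with $q_0\in K_0$ and $|e|\le1$. By (4.1), $n\cdot e\ge1-8\varepsilon$, so $|n-e|\le4\sqrt\varepsilon$. The same holds for the vector $n_i$ attached to $c_i$, whence $|n-n_i|\le8\sqrt\varepsilon$. The vector $\lambda$ is obtained by normalizing the last $m$ coordinates of $n$, which have length at least $1/C$. This proves (2). □

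*Proof of Theorem 2.2(3).* Let $p=m/(m-1)$ and fix $R$. Let $A_j^\delta$ be the spectral part of $A_j$ for the eigenvalues of modulus greater than $\delta$. Let $Q^\delta$ be the map with these Hessians and the same $a_j$, and let $X_\delta$ be the finite dimensional span of the $a_j$ and the ranges of the $A_j^\delta$. Put
$$\varepsilon=\sqrt m(1+R)^2\delta,\qquad\rho=1+\max_j\big(\|A_j^\delta\|_1+2\|a_j\|\big).$$
Take an abnormal pair $(x,\lambda)$ with $\|x\|\le R$ and $|\lambda|=1$, and let $x'$ be the projection of $x$ onto $X_\delta$. For small $\delta$ the pair $(x',\lambda)$ satisfies the assumptions of Lemma 4.1 for $Q^\delta$, and $|Q(x)-Q^\delta(x')|\le\varepsilon$. So all such values $Q(x)$ lie in a set of measure at most
$$C\delta\rho^{m-1}=C(\delta^{p-1}\rho)^{m-1}.$$
For a singular value $s>\delta$ we have $\delta^{p-1}s\le s^p$. Thus $\delta^{p-1}\rho\to0$ as $\delta\to0$ by dominated convergence. □

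In the commuting case the discarded part of $Q$ has abnormal pairs of its own, which allows us to discard much more.

*Proof of Theorem 2.2(2).* By the previous case we may assume that the $A_j$ are not all of finite rank. Choose an orthonormal basis $e_1,e_2,\dots$ of the orthogonal complement of their common kernel with $A_je_i=\alpha_{ji}e_i$. Order it so that $s_i=|(\alpha_{1i},\dots,\alpha_{mi})|>0$ is nonincreasing. Put
$$\rho_n=1+2\max_j\|a_j\|+s_1+\dots+s_n.$$
Since $(s_i)\in\ell^{m/(m-2)}$, we have $s_n=o(n^{-(m-2)/m})$ and $\rho_n=O(n^{2/m})$. Hence
$$s_n^2\rho_n^{k-2}\to0\quad\text{for every }k\le m.\tag{4.3}$$

Let $L\subset\mathbb R^m$ be the span of the multipliers of all abnormal pairs, and let $k=\dim L$. We may assume $k\ge1$. The orthogonal projection $\Pi$ onto $L$ maps critical values of $Q$ to critical values of $\Pi Q$. By Fubini's theorem it suffices to treat $\Pi Q$. So assume that $Q$ has $k$ components and that the multipliers span $\mathbb R^k$; the bound $\rho_n$ changes by at most a constant factor.

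Solving the abnormality equations for $k$ independent multipliers gives $a_j=\sum_lA_lw_{jl}$ for some fixed $w_{jl}\in X$. Split $X=X'\oplus X''$ with $X'=\operatorname{span}\{e_1,\dots,e_n\}$, and accordingly $Q(x)=Q^{(1)}(x')+Q^{(2)}(x'')$. The Hessians of $Q^{(2)}$ have norm at most $s_n$. By the formula for $a_j$, its linear terms have norm at most $Cs_n$, where $C$ does not depend on $n$.

If $(x,\lambda)$ is abnormal for $Q$, then $(x',\lambda)$ and $(x'',\lambda)$ are abnormal for $Q^{(1)}$ and $Q^{(2)}$. Take two such pairs $(x,\lambda)$, $(\tilde x,\tilde\lambda)$ with $\|x\|,\|\tilde x\|\le R$ and unit multipliers. By (2.2), the vector $w=Q^{(2)}(x'')-Q^{(2)}(\tilde x'')$ satisfies
$$|w|\le Cs_n,\qquad|\lambda\cdot w|\le Cs_n|\lambda-\tilde\lambda|.\tag{4.4}$$

Apply Lemma 4.1 to $Q^{(1)}$ and all these pairs $(x',\lambda)$, with $\rho=\rho_n$ and $\varepsilon=\gamma^2s_n^2/\rho_n$, where $\gamma$ is a constant and $n$ is large. Within one class, $|\lambda-\tilde\lambda|\le C\gamma s_n/\rho_n$. If $\gamma$ is large enough, independently of $n$, then (4.4) gives $|w|^2\le\varepsilon\rho_n$ and $|\lambda\cdot w|\le\varepsilon$.

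Fixing one pair $(\tilde x,\tilde\lambda)$ in the $i$th class, we conclude that all values $Q(x)$ from this class lie in $Y_i+Q^{(2)}(\tilde x'')$. The total measure of these sets is at most $C\varepsilon\rho_n^{k-1}=C\gamma^2s_n^2\rho_n^{k-2}$, which tends to zero by (4.3). □

## 5. Examples

**Example 5.1.** Let $U\subset\mathbb R^N$ be a bounded Lipschitz domain and $X=H^1(U)$. Consider the isoperimetric constraints
$$\int_U(\alpha_ju^2+\beta_ju)\,dx=b_j,\qquad\alpha_j\in L^\infty(U),\quad\beta_j\in L^2(U).$$
The embedding of $X$ into $L^2(U)$ has singular values $O(n^{-1/N})$, so the Hessians lie in $S_p$ for all $p>N/2$. Thus Theorem 2.2 and Corollary 2.4 apply to three constraints if $N\le5$, and to every $m\ge3$ if $N\le2$. The coefficients need no smoothness or sign conditions.

The next example proves Theorem 2.3. It uses Whitney's idea of prescribing jets on a Cantor set [13], and Grinberg's idea of adding functions of separate variables so that their critical values fill an interval [5].

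**Example 5.2.** Let $d=m-1$ and $p>m/(m-2)=1+2/(d-1)$. For an integer $I\ge6$ put
$$J=\big\lceil(3I^2)^{1/(d-1)}\big\rceil,\qquad r=\frac1{3IJ},\qquad\beta=\frac3I,\qquad\vartheta=\beta r,\qquad\kappa=\frac{6d}\vartheta.$$
Then $J^d\vartheta\ge3$. Fix $I$ so large that
$$IJ\beta^p<1.\tag{5.1}$$

*Step 1: a Cantor set.* The interval of level $0$ is $[-1/2,1/2]$. Divide each interval of level $n-1$ into $IJ$ equal parts, and keep their closed middle thirds as intervals of level $n$. Label the children $V$ of each interval by all pairs $(i_V,j_V)$ with $0\le i_V<I$ and $0\le j_V<J$. Intervals of level $n$ have length $r^n$, and their centres $c_V$ are at least $3r^n$ apart. Write $\xi_V=(s-c_V)/r^n$, and let $\mathcal C$ be the resulting Cantor set.

*Step 2: rational functions.* For every $\delta>0$ there are finite linear combinations $u_0,u_1$ of the functions $1/(\xi-\zeta)$, $\zeta\in[1,1.1]$, such that for $k=0,1,2$
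$$|(u_0-1)^{(k)}|,\ |(u_1-\xi)^{(k)}|\le\delta\quad\text{if }|\xi|\le\tfrac12,\qquad|u_0^{(k)}|,\ |u_1^{(k)}|\le\delta\xi^{-2}\quad\text{if }|\xi|\ge2.$$
Indeed, $w=1/(\xi-1)$ maps these two regions into the disjoint intervals $[-2,-2/3]$ and $[-1/3,1]$. By polynomial approximation in $C^2$, there are functions of the form $w^2P(w)$, with $P$ a polynomial, that satisfy the inequalities with $\delta/2$. Now replace each power $w^k$ by $\prod_{i=1}^k(\xi-1-i\delta')^{-1}$ with small $\delta'>0$, and expand in partial fractions.

For $l=1,\dots,d$ put $\varphi_{l,0}=0$ and
$$\varphi_{l,n}(s)=\varphi_{l,n-1}(s)+\vartheta^n\sum_{V\text{ of level }n}\big(i_Vu_1(\xi_V)+\kappa J^{l-1}j_Vu_0(\xi_V)\big).$$
For fixed $s$ the numbers $\xi_V$ of one level are $3$-separated. So we can fix $\delta$, independently of $n$, such that on every interval $V$ of level $n$
$$\varphi_{l,n}-\varphi_{l,n-1}=\vartheta^n\big(i_V\xi_V+\kappa J^{l-1}j_V+e(\xi_V)\big),\qquad|e|,|e'|,|e''|\le\beta/8.\tag{5.2}$$
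Since $\beta/r\ge2$, summation gives $|\varphi_{l,n}''|\le(\beta/4)(\beta/r)^n$ on $V$. Hence
$$|\varphi_{l,n}'(s)-\varphi_{l,n}'(c_V)|\le\beta^{n+1}/8,\qquad s\in V.\tag{5.3}$$

*Step 3: reaching a box.* Let $y\in[\beta,3]^d\times[6d,6dJ^d]$. For each $l$ we choose nested intervals of levels $n=0,1,\dots$ with centres $c_{l,n}$. Writing
$$P_{l,n}=\varphi'_{l,n}(c_{l,n}),\qquad H_n=\sum_{l=1}^d\big(\varphi_{l,n}(c_{l,n})-y_lc_{l,n}\big),$$
we require that
$$y_l-P_{l,n}\in\beta^{n+1}[1,I],\qquad y_m-H_n\in\kappa\vartheta^{n+1}[1,J^d].\tag{5.4}$$
This holds for $n=0$. Suppose it holds for $n-1$. By (5.3), $|\varphi'_{l,n-1}-y_l|\le4\beta^{n-1}$ on the chosen interval of level $n-1$. For any choice of children with labels $(i_l,j_l)$, relations (5.2) and (5.3) give
$$P_{l,n}=P_{l,n-1}+\beta^n(i_l+e_l),\qquad H_n=H_{n-1}+\kappa\vartheta^n\Big(\sum_lJ^{l-1}j_l+e_0\Big),$$
where $|e_l|\le1/2$ and $|e_0|\le d(2\vartheta^{n-1}+\vartheta^n)/(\kappa\vartheta^n)\le1/2$.

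The sum $\sum_lJ^{l-1}j_l$ takes every integer value from $0$ to $J^d-1$. So we may choose
$$i_l=\Big\lfloor\frac{y_l-P_{l,n-1}}{\beta^n}\Big\rfloor-1,\qquad\sum_lJ^{l-1}j_l=\Big\lfloor\frac{y_m-H_{n-1}}{\kappa\vartheta^n}\Big\rfloor-1.$$
The new remainders lie in $\beta^n[1/2,5/2]$ and $\kappa\vartheta^n[1/2,5/2]$. This implies (5.4), because $\beta,\vartheta\le1/2$, $\beta I=3$ and $\vartheta J^d\ge3$.

Let $s_l\in\mathcal C$ be the common point of the $l$th sequence of intervals. By (5.3) and (5.4),
$$\varphi'_{l,n}(s_l)\to y_l,\qquad\sum_l\big(\varphi_{l,n}(s_l)-y_ls_l\big)\to y_m.\tag{5.5}$$

*Step 4: the quadratic map.* Each difference $\varphi_{l,n}-\varphi_{l,n-1}$ is a sum of at most $C(IJ)^n$ nonzero terms $\gamma_k/(s-z_k)$, with $|\gamma_k|\le C\beta^nr^{2n}$ and $|z_k|\le1$. Give each such term its own coordinate $x_k$ in $\ell^2$. Let $l(k)$ be its index $l$, and put $w_k=n^2\beta^n$ and $\epsilon_k=\operatorname{sgn}\gamma_k$. Define
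$$Q_l(x)=-\sum_{k:\,l(k)=l}\epsilon_kw_kx_k^2\quad(l\le d),\qquad Q_m(x)=\sum_k\epsilon_k\Big(w_kz_kx_k^2+2\sqrt{w_k|\gamma_k|}\,x_k\Big).$$
The linear term belongs to $\ell^2$. The Hessians are diagonal, and they belong to $S_p$ by (5.1).

For $s\in\mathcal C^d$ set
$$x_k(s)=\frac{\sqrt{|\gamma_k|/w_k}}{s_{l(k)}-z_k}.$$
At a point of $\mathcal C$, each $\xi_V$ has modulus at most $1/2$ or at least $5/2$, whereas the poles $\zeta$ lie in $[1,1.1]$. Since the $\xi_V$ of one level are $3$-separated, level $n$ contributes at most $Cn^{-2}$ to $\|x(s)\|^2$. Thus $s\mapsto x(s)$ is a continuous map from $\mathcal C^d$ to $\ell^2$.

Direct substitution shows that $(x(s),\lambda)$ is abnormal for $\lambda=(s,1)$, and that
$$Q_l(x(s))=\lim_n\varphi'_{l,n}(s_l),\qquad\lambda\cdot Q(x(s))=\lim_n\sum_l\varphi_{l,n}(s_l).$$
By (5.5), every $y$ in the box equals $Q(x(s))$ for some $s$, and so is a critical value.

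*Step 5: failure of the error bound.* Let $b$ be interior to the box. For large $n$ choose $x^n=x(s^n)$ with $Q(x^n)=b+(0,\dots,0,1/n)$. By compactness, a subsequence converges to a point $x_*\in\Omega_b$. For every $x\in\Omega_b$, the first equality in (2.2) gives $1/n\le C\|x-x^n\|^2$. Hence
$$\operatorname{dist}(x^n,\Omega_b)\ge(Cn)^{-1/2},\qquad|Q(x^n)-b|=1/n.$$
So no error bound holds near $x_*$, and Theorem 2.3 is proved. □

**Remark 5.3.** The second statement of Corollary 2.4 also fails in this example. Take the coercive objective $f_0(x)=\max\{\|x\|-R,0\}$ with $R>\max_s\|x(s)\|$. For every $c>0$, the infeasible points $x^n$ satisfy (2.1) with $\tau=(c,\dots,c)$ and $\xi=c(s^n,1)$, and $\Psi_\tau(x^n)=c/n\to0$. Thus, for an open set of right-hand sides, infeasible generalised critical points accumulate at a solution however large the common penalty parameter is.
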